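# Combinatorial Optimization Problems with Heavy-Tailed Weights: When Every Algorithm Is Asymptotically Optimal, and When a Greedy One Is

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the maximization of total weight over an arbitrary family of $m$ feasible sets of size $N$, where the objects carry i.i.d. nonnegative weights with distribution $F$ and finite mean $\mu$. Szpankowski's condition $\log m=o(N)$ makes the best and the worst solutions asymptotically equal if the weights have an exponential moment, but not in general. We replace $\log m$ by a deterministic number $R$, defined by a recursion over partial solutions.

Suppose that $Q(h)=F^{-1}(1-e^{-h})$ has the order of an increasing convex function $q$ with $q(h+1)=O(q(h))$, as for exponential, stretched exponential, lognormal and Pareto weights. Then the best and the worst solutions are asymptotically equal in probability *if and only if* $R=o(N)$. Suppose further that $Q\sim q$ and $q(h+1)\sim q(h)$, which excludes the Pareto case. Then the optimum is asymptotic in probability to $N\mu+R$ whenever $\log m=o(N)$ or $R/N\to\infty$, and a greedy algorithm guided by the recursion attains this value.

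## 1. INTRODUCTION

Let $\mathcal S_n$ be a finite set of objects with random weights $w_e$. Let $\mathcal B_n$ be a family of $m$ subsets of $\mathcal S_n$, each of size $N$, called feasible solutions. Writing $w(A)=\sum_{e\in A}w_e$, we study

$$Z_{\max}=\max_{\alpha\in\mathcal B_n}w(\alpha),\qquad Z_{\min}=\min_{\alpha\in\mathcal B_n}w(\alpha). \tag{1}$$

Assignment, traveling salesman and heaviest subgraph problems all have this form. If $Z_{\max}\sim Z_{\min}$, then every algorithm that returns a feasible solution is asymptotically optimal.

Burkard and Fincke [5] established this phenomenon for bounded weights (see also [1]). The main theorem of Szpankowski [11] asserts that $Z_{\max}\sim Z_{\min}\sim N\mu$ when $\log m=o(N)$ and the weights have three finite moments. His proof uses Cramér's expansion, which requires an exponential moment, and three moments are in fact not enough. For example, let $\Pr\{w_e>x\}=x^{-4}$ for $x\ge1$, and let a solution consist of $N-1$ fixed objects and any one of $m=N^5$ others. Then $\log m=o(N)$, but $Z_{\max}$ has order $N^{5/4}$.

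Our aim is to find the exact condition for heavy tails, and the value of the optimum when this condition fails. Both are given by one number $R$. Let $Q(h)=F^{-1}(1-e^{-h})$, and let $q$ be an increasing convex function with $q(h+1)=O(q(h))$.

* If $Q\asymp q$, then $Z_{\max}\sim Z_{\min}$ in probability if and only if $R=o(N)$ (Theorem 1). Sufficiency needs only $Q=O(q)$, and for linear $q$ it reduces to Szpankowski's condition.
* If $Q\sim q$ and $q(h+1)\sim q(h)$, then $Z_{\max}\sim N\mu+R$ in probability, provided $\log m=o(N)$ or $R/N\to\infty$. A greedy algorithm is then asymptotically optimal, even when other algorithms are not (Theorem 2).

Under an additional regularity and growth assumption, the sufficiency statement and Theorem 2 hold almost surely. We impose no symmetry or overlap condition on $\mathcal B_n$. As in [5], a weight belongs to an object. The model of [11] also lets it depend on the solution, and we do not treat that generality.

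The closest earlier result for arbitrary families is due to Barvinok and Samorodnitsky [2]. They showed that, for logistic weights, $EZ_{\max}$ is an asymptotically exact estimate of $\log m$ as $N^{-1}\log m$ grows. Sharp asymptotics for other weights are known for particular families, such as matchings, trees and cycles [6]. Expected suprema over general index sets have been described up to constant factors for symmetric log-concave tails (see Hu, Wang and Wu [7]), and Bogucki [4] studied Weibull tails. For nonnegative weights, Park and Pham [9], Pham [10], and Bednorz, Martynek and Meller [3] relate the optimum to the existence of small covers, with a constant loss in the value or in the density. To our knowledge, the recursion, the resulting criterion and the exact formula of Theorem 2 are new.

We borrow some techniques. Rounding weights to geometric levels and discarding sparse levels resembles the preprocessing in [9]. Lemma 1 ends with the classical Tomić–Weyl majorization argument [8]. Lemma 2 uses standard exponential clocks, and Lemma 4 is a variant of the object-by-object argument for logistic weights in [2].

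## 2. RESULTS

We first give the criterion, and then determine the optimal value. We write (pr.) for convergence in probability and (a.s.) for almost sure convergence.

### 2.1 When Every Algorithm Is Asymptotically Optimal

Our assumptions are as follows.

**(A)** $\mathcal B_n$ consists of $m$ distinct sets of size $N$, and $N,m\to\infty$ as $n\to\infty$.

**(B)** The weights are i.i.d. and nonnegative. Their distribution $F$ does not depend on $n$ and has finite mean $\mu$.

We may thus write $w_e=Q(\xi_e)$, where $Q(h)=F^{-1}(1-e^{-h})$ and the $\xi_e$ are independent standard exponential variables. We compare $Q$, as $h\to\infty$, with a fixed function $q$.

**(C)** The function $q:[0,\infty)\to[0,\infty)$ is convex and strictly increasing, with $q(0)=0$ and $q(h+1)=O(q(h))$. Its inverse is denoted by $\psi$.

The standard examples are:

| Weights | $q(h)$ |
|---|---|
| exponential, gamma, geometric | a multiple of $h$ |
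| Weibull, with tail $e^{-x^\gamma}$, $0<\gamma\le1$ | $h^{1/\gamma}$ |
| standard lognormal | $e^{\sqrt{2h}}$ for large $h$ |
| Pareto, with tail $x^{-a}$, $a>1$ | $e^{h/a}-1$ |

For almost sure statements we add one assumption. The joint law of the instances for different $n$ may be arbitrary.

**(D)** The function $q$ is regularly varying at infinity, $m\ge n$, and $q(\log n)=o(N)$.

We now define $R$. Put

$$k=\min\{N,\lceil\log m\rceil\}.$$

A *partial solution* is a subset of a feasible solution. For a partial solution $A$, let $\mathcal C(A)$ be the set of $e\notin A$ such that $A+e=A\cup\{e\}$ is again a partial solution. Set $r(A)=0$ if $|A|=k$. If $|A|=i-1<k$, let $r(A)$ be the least number $r\ge\max_{e\in\mathcal C(A)}r(A+e)$ such that

$$\sum_{e\in\mathcal C(A)}\exp\big(-\psi(r-r(A+e))\big)\le i. \tag{2}$$

Finally, $R=r(\emptyset)$. This number depends only on $\mathcal B_n$ and $q$.

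Write $h(A,e)=\psi(r(A)-r(A+e))\ge0$. Call $A$ *tight* if (2) is an equality at $r=r(A)$. If $A$ is not tight, then $h(A,e)=0$ for some $e\in\mathcal C(A)$.

A *chain* is a sequence $(e_1,\dots,e_j)$ of $j\le k$ distinct objects forming a partial solution. For a chain, put $A_i=\{e_1,\dots,e_i\}$ and $h_i=h(A_{i-1},e_i)$. Every chain extends to length $k$. Telescoping, and iterating (2), give

$$\sum_{i=1}^k q(h_i)=R\ \text{ for every chain of length }k,\qquad \sum_{\text{chains of length }j}e^{-(h_1+\dots+h_j)}\le j!\,. \tag{3}$$

The recursion also defines an algorithm. Let $\tau_e=-\log(1-e^{-\xi_e})$, which is again standard exponential. For continuous $F$ this equals $-\log F(w_e)$. If $F$ has atoms, the algorithm draws $\xi_e$ from its conditional law given $w_e$.

**Greedy algorithm.** Start with $A_0=\emptyset$, and for $i=1,\dots,k$ add one object $e_i\in\mathcal C(A_{i-1})$.

* If $A_{i-1}$ is tight, choose $e_i$ to minimize $\tau_e\exp(h(A_{i-1},e))$.
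* Otherwise, choose a predetermined $e_i$ with $h(A_{i-1},e_i)=0$.

Complete $A_k$ to any feasible solution, and call its weight $Z_{\rm gr}$.

The algorithm never revises a choice. Its table $r$ does not depend on the weights, although it may be expensive to compute.

**Theorem 1.** *Assume (A)–(C).*

*(i) If $Q=O(q)$ and $R=o(N)$, then*

$$Z_{\min}=N\mu+o(N),\qquad Z_{\max}=N\mu+o(N)\qquad\text{(pr.)}. \tag{4}$$

*Under (D), this holds almost surely.*

*(ii) If $q=O(Q)$ and $Z_{\max}=N\mu+o(N)$ (pr.), then $R=o(N)$.*

*In particular, if $Q\asymp q$, then (4) holds if and only if $R=o(N)$.*

**Proof.** We use four lemmas. Let

$$M=\max_A w(A),\qquad M_q=\max_A\sum_{e\in A}q(\xi_e),$$

where $A$ ranges over partial solutions of size $k$. The first lemma is the main step.

**Lemma 1.** *Let $0<\varepsilon<1/4$, $c=3\varepsilon^{-3}$ and $x\ge0$. Put*

$$T=\max\Big\{q(h_1+c+x)+\sum_{i=2}^k q(h_i+c)\Big\},$$

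*the maximum being over chains of length $k$. Then $\Pr\{M_q\ge T/(1-4\varepsilon)\}\le e^{-x}$.*

*Proof.* Let $t=T/(1-4\varepsilon)$, $\delta=\varepsilon^3$ and $\lambda_l=t(1-\varepsilon)^l$ for $l\ge0$. The *level* of an object $e$ is the least $l$ with $q(\xi_e)\ge\lambda_l$.

A *profile* of length $j$ is an integer sequence $0\le l_1\le\dots\le l_j$ in which each value $l$ that occurs has multiplicity at least $\delta(l+\#\{i:l_i\le l\})$. Its *blocks* are its maximal constant runs. Let them end at $j_1<\dots<j_B=j$, and put $j_0=0$. A prefix ending at the end of a block is again a profile.

The definition gives $l_j\le j/\delta$. Hence there are at most $2^{j+j/\delta}\le4^{j/\delta}$ profiles of length $j$. It also gives $j_a\le(j_a-j_{a-1})/\delta$, so

$$\frac{j!}{\prod_a(j_a-j_{a-1})!}=\prod_a\binom{j_a}{j_{a-1}}\le2^{\sum_aj_a}\le2^{j/\delta}. \tag{5}$$

A chain and a profile of length $j$ are *realized* if each $e_i$ has level $l_i$ and $\xi_{e_1}>\dots>\xi_{e_j}$. Put $y_i=\psi(\lambda_{l_i})$. Level $l_i$ has probability at most $e^{-y_i}$, and all orders within a block are equally likely. By (5), a given pair is therefore realized with probability at most

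$$\frac{2^{j/\delta}}{j!}\,e^{-(y_1+\dots+y_j)}.$$

Call the pair *excessive* if $\sum_{i\le j}y_i>\sum_{i\le j}h_i+cj+x$. By (3), the probability that some excessive pair is realized is at most

$$\sum_{j\ge1}8^{j/\delta}e^{-cj-x}\le e^{-x}\sum_{j\ge1}2^{-j}=e^{-x}.$$

It remains to show that $M_q\ge t$ forces such a pair. Let $A$ attain $M_q\ge t$, and let $b_l$ count its objects of level $l$. Then

$$W:=\sum_l b_l\lambda_l\ge(1-\varepsilon)t.$$

Indeed, this is immediate if $b_0>0$, and otherwise rounding loses at most a factor $1-\varepsilon$ on each object.

Discard every level with $b_l<\delta(l+b_0+\dots+b_l)$. The rounded weight discarded is at most

$$\delta\sum_l l\lambda_l+\delta\sum_l\lambda_l(b_0+\dots+b_l)\le\frac{\delta t}{\varepsilon^2}+\frac{\delta W}{\varepsilon}=\varepsilon t+\varepsilon^2W.$$

The remaining objects, listed in decreasing order of $\xi_e$, realize a chain and a profile of some length $j$. Their rounded weight satisfies

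$$\sum_{i\le j}q(y_i)\ge(1-\varepsilon^2)(1-\varepsilon)t-\varepsilon t\ge(1-3\varepsilon)t>T. \tag{6}$$

Put $z_1=h_1+c+x$ and $z_i=h_i+c$ for $i>1$. If no realized pair is excessive, then $\sum_{i\le j_a}(y_i-z_i)\le0$ at every block end $j_a$. The right derivatives $q'_+(y_i)$ are nonnegative, nonincreasing in $i$, and constant on blocks. Convexity and summation by parts give

$$\sum_{i\le j}\big(q(y_i)-q(z_i)\big)\le\sum_{i\le j}q'_+(y_i)(y_i-z_i)\le0.$$

Since $\sum_{i\le j}q(z_i)\le T$, this contradicts (6). ■

**Lemma 2.** *For $x\ge0$, with probability at least $1-e^{-x}$, the greedy chain satisfies*

$$\xi_{e_i}\ge h_i-\log(2+2x/i)\qquad\text{for all }i\le k.$$

*Proof.* We construct independent standard exponentials $\gamma_1,\gamma_2,\dots$, with partial sums $\Gamma_i$, while maintaining the following property. After step $i$, the revealed history determines numbers $a_e\ge0$, $e\notin A_i$, with sum at most $\Gamma_i$. Given this history, the variables $\tau_e-a_e$, $e\notin A_i$, are independent standard exponentials. Initially all $a_e$ vanish.

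If $A_{i-1}$ is not tight, reveal nothing about the weights and let $\gamma_i$ be an auxiliary exponential variable. The required inequality holds because $h_i=0$.

If $A_{i-1}$ is tight, put $p_e=e^{-h(A_{i-1},e)}$ for $e\in\mathcal C(A_{i-1})$, so that $\sum_e p_e=i$. Reveal $U=\min_e\tau_e/p_e$ and its minimizer $e_i$. Given the preceding history,

$$\Pr\{U>u\}=e^{-\Lambda(u)},\qquad\Lambda(u)=\sum_{e\in\mathcal C(A_{i-1})}(up_e-a_e)_+.$$

Since $\Lambda$ increases continuously from $0$ to $\infty$, the variable $\gamma_i=\Lambda(U)$ is standard exponential and independent of that history. Moreover,

$$iU=\sum_e Up_e\le\sum_e a_e+\Lambda(U)\le\Gamma_i.$$

For the unchosen members of $\mathcal C(A_{i-1})$, replace $a_e$ by $\max\{a_e,Up_e\}$. Memorylessness shows that the stated property is preserved. For the chosen object,

$$e^{-\xi_{e_i}}=1-e^{-\tau_{e_i}}\le\tau_{e_i}=Ue^{-h_i}\le e^{-h_i}\Gamma_i/i.$$

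Finally, $2^{-i}e^{\Gamma_i/2}$ is a nonnegative martingale of mean one. By the maximal inequality, $\Gamma_i\le2i+2x$ for all $i$ with probability at least $1-e^{-x}$. ■

The next lemma shows that, apart from their $k$ largest weights, all solutions look alike.

**Lemma 3.** *For every $\varepsilon>0$ there is $C=C(\varepsilon,F)$ such that, with probability at least $1-3e^{-2k}$,*

$$Z_{\max}\le M+N\mu+\varepsilon N+Ck, \tag{7}$$

$$w(\alpha)\ge w(A)+N\mu-\varepsilon N-Ck\quad\text{for all }A\subseteq\alpha\in\mathcal B_n\text{ with }|A|\le k. \tag{8}$$

*Proof.* If $k=N$, both inequalities hold with $C=\mu$. Suppose $k<N$, so that $m\le e^k$. Choose $K>0$ with $e^4E(w_e-K)_+\le\varepsilon/2$, and let $v_e=\min\{w_e,K\}$.

By Hoeffding's inequality and a union bound, with probability at least $1-2e^{-3k}$ every $\alpha$ satisfies

$$|v(\alpha)-NEv_e|\le K\sqrt{2Nk}\le\varepsilon N/2+K^2k/\varepsilon. \tag{9}$$

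Since $w(\alpha)\ge w(A)+v(\alpha)-Kk$, this gives (8).

For $j>k$, the probability that some solution has $j$ objects with $\xi_e>4+\log(N/j)$ is at most

$$m\binom Nj(j/N)^je^{-4j}\le e^{k-3j}\le e^{-2j}.$$

These probabilities sum to at most $e^{-2k}$. Outside these events, the sum of $(w_e-K)_+$ over all but the $k$ heaviest objects of any solution is at most

$$\sum_{j=1}^N\big(Q(4+\log(N/j))-K\big)_+\le N\int_0^1\big(Q(4-\log u)-K\big)_+\,du\le e^4NE(w_e-K)_+.$$

The right side is at most $\varepsilon N/2$. Together with (9), this proves (7). ■

**Lemma 4.** *Suppose $\liminf_{h\to\infty}Q(h)/h>0$. If $Z_{\max}=N\mu+o(N)$ (pr.), then $\log m=o(N)$.*

*Proof.* Suppose that $\log m\ge aN$ along a subsequence, where $a>0$. Deleting solutions only lowers $Z_{\max}$, so we may take $m=\lceil e^{aN}\rceil$. We show that $Z_{\max}-N\mu$ then exceeds a fixed multiple of $N$ with probability bounded away from zero.

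Scan the objects in a fixed order. Let $\theta_e$ be the fraction containing $e$ among the solutions consistent with all earlier decisions. Accept $e$ if $\xi_e\ge g_e:=\log(1/\theta_e)$, which happens with conditional probability $\theta_e$. The resulting solution $\alpha$ is uniform on $\mathcal B_n$.

Put $G=\sum_{e\in\alpha}g_e$, and let $H$ be the binary entropy function. Then $0\le G\le\log m$, and

$$\log m=\sum_eE\,H(\theta_e),\qquad N=\sum_eE\theta_e,\qquad EG=\sum_eE\,\theta_e\log(1/\theta_e).$$

Since $H(\theta)\sim\theta\log(1/\theta)$ at zero and $H(1)=0$, there is $C_a$ such that

$$H(\theta)\le a\theta/2+C_a\theta\log(1/\theta)\qquad(0\le\theta\le1).$$

Thus $EG\ge aN/(2C_a)$. As $G\le aN+1$, the event $G\ge aN/(4C_a)$ has probability bounded away from zero.

Given $\alpha$, the numbers $g_e$ are determined, and the variables $\xi_e-g_e$, $e\in\alpha$, are independent standard exponentials. Choose $L$ and $c_1>0$ such that $Q(g)\ge\mu+c_1g$ for $g>L$. Objects of $\alpha$ with $g_e>L$ then have weight at least $\mu+c_1g_e$.

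For the other objects, the conditional mean is $\phi(g_e)$, where

$$\phi(g)=e^g\int_g^\infty Q(h)e^{-h}\,dh.$$

Choose $L'>L$ with $Q(L')>Q(L)$. Almost everywhere on $[0,L]$,

$$\phi'(g)=\phi(g)-Q(g)\ge e^{-L'}\big(Q(L')-Q(L)\big)>0.$$

After decreasing $c_1$, we therefore have $\phi(g)\ge\mu+c_1g$ on $[0,L]$. The conditional laws of these weights are stochastically dominated by the integrable variable $Q(L+\xi_e)$, so the weak law of large numbers applies uniformly in $\alpha$. It gives

$$w(\alpha)\ge N\mu+c_1G-o(N)\qquad\text{(pr.)},$$

which is the required contradiction. ■

We can now prove the theorem. Below, $C$ denotes constants independent of $n$. By (C), for each fixed $y$,

$$q(h+y)\le C(q(h)+1)\qquad(h\ge0). \tag{10}$$

*Part (i).* Let $f$ be the number of partial solutions of size $k$. There are $k!f$ chains of length $k$, so by (3) one of them has $\sum_ih_i\ge\log f$. Every solution is a union of $\lceil N/k\rceil$ partial solutions of size $k$, so $m\le f^{2N/k}$. Jensen's inequality yields

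$$R\ge k\,q\Big(\frac{\log m}{2N}\Big).$$

Consequently $R=o(N)$ forces $\log m=o(N)$, and hence $k=o(N)$.

Apply Lemma 1 with $\varepsilon=1/8$ and fixed $x$. By (3), (10) and $Q=O(q)$, we have $M\le C(R+k)$ with probability at least $1-e^{-x}$. Thus $M=o(N)$ (pr.). Now (4) follows from (7), and from (8) with $A=\emptyset$.

Under (D), for each $\varepsilon>0$ there is $C$ such that

$$q(h+y)\le(1+\varepsilon)q(h)+C(q(y)+1)\qquad(h,y\ge0). \tag{11}$$

To see this, use regular variation separately for $y\le\eta h$ and $y>\eta h$, with $\eta$ small. Taking $x=2\log n$ in Lemma 1 now gives

$$M\le C(R+k+q(\log n))=o(N)$$

except with probability $n^{-2}$. Also $k\ge\log n$ for large $n$, so the exceptional probability in Lemma 3 is at most $3n^{-2}$. The Borel–Cantelli lemma applies.

*Part (ii).* Convexity and $q=O(Q)$ give $\liminf Q(h)/h>0$. By Lemma 4, $k=o(N)$. Lemma 2 with $x=1$, together with (3) and (10), shows that with probability at least $1-e^{-1}$,

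$$R\le\sum_{i\le k}q(\xi_{e_i}+\log4)\le C(w(A_k)+k).$$

By (8) and the hypothesis, $w(A_k)=o(N)$ (pr.). Since $R$ is deterministic, $R=o(N)$. ■

**Remark.** One can estimate $R$ without solving (2). Write $\log^+u=\max\{\log u,0\}$.

Suppose that positive numbers $\pi(A,e)$ satisfy $\sum_{e\in\mathcal C(A)}\pi(A,e)\le1$ for each $A$. Then

$$R\le\max_{\text{chains of length }k}\ \sum_{i=1}^kq\Big(\log^+\frac1{i\,\pi(A_{i-1},e_i)}\Big). \tag{12}$$

Indeed, at a tight $A_{i-1}$ some extension has $e^{-h_i}\ge i\pi(A_{i-1},e_i)$, and at any other $A_{i-1}$ some extension has $h_i=0$. Follow these extensions and use (3).

In the other direction, let $j\le k$. Suppose a collection of chains contains the empty chain, and each of its chains of length $i-1<j$ has at least $d_i$ one-step extensions in the collection. By (2), one of these extensions has $e^{-h_i}\le i/d_i$. Hence

$$R\ge\sum_{i=1}^jq\big(\log^+(d_i/i)\big). \tag{13}$$

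**Corollary.** *Assume (A)–(C) and $Q\asymp q$. Then $Z_{\max}/Z_{\min}\to1$ (pr.) if and only if $R=o(N)$. If $Q(h)\asymp h$, this is equivalent to $\log m=o(N)$.*

**Proof.** Here $\mu>0$, and any fixed solution has weight $N\mu+o(N)$ (pr.). Thus convergence of the ratio is equivalent to (4), and Theorem 1 applies.

For the last assertion take $q(h)=h$. Let $m(A)$ count the solutions containing $A$, and use (12) with

$$\pi(A,e)=\frac{m(A+e)}{m(A)(N-|A|)}.$$

This gives $R\le\log m+k\log(eN/k)$, so $\log m=o(N)$ implies $R=o(N)$. The converse was shown in part (i). ■

The same estimate and Theorem 1(i) recover Szpankowski's conclusion for all weights with an exponential moment, since these satisfy $Q(h)=O(h)$. Part (i) also extends to signed weights, by applying it to their positive and negative parts.

### 2.2 The Optimal Value and the Greedy Algorithm

When $R$ is not negligible, some solutions are much better than others. For the following class of tails, $R$ is asymptotically the exact gain over a typical solution.

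**Theorem 2.** *Assume (A)–(C), $Q(h)\sim q(h)$ and $q(h+1)\sim q(h)$. Suppose that*

$$\min\{N,\log m\}=o(N+R), \tag{14}$$

*which holds in particular if $\log m=o(N)$ or $R/N\to\infty$. Then*

$$Z_{\max}\sim Z_{\rm gr}\sim N\mu+R\qquad\text{(pr.)}. \tag{15}$$

*Under (D), this holds almost surely.*

**Proof.** Fix $0<\varepsilon<1/8$ and $x>0$. The tail assumptions give, for every fixed $y$ and all $h\ge0$,

$$q(h+y)\le(1+\varepsilon)q(h)+C,\qquad Q(h)\le(1+\varepsilon)q(h)+C,\qquad q(h)\le(1+\varepsilon)Q(h)+C.$$

By (3), the number $T$ in Lemma 1 is at most $(1+\varepsilon)R+Ck$. That lemma and (7) give

$$Z_{\max}\le N\mu+\varepsilon N+\frac{(1+\varepsilon)^2}{1-4\varepsilon}R+Ck. \tag{16}$$

On the event of Lemma 2,

$$R\le\sum_{i\le k}q\big(\xi_{e_i}+\log(2+2x/i)\big)\le(1+\varepsilon)^2w(A_k)+Ck. \tag{17}$$

Hence (8) gives

$$Z_{\rm gr}\ge N\mu-\varepsilon N+(1+\varepsilon)^{-2}R-Ck. \tag{18}$$

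Inequalities (16) and (18) hold together with probability at least $1-2e^{-x}-3e^{-2k}$. By (14), $k=o(N+R)$. Let $n\to\infty$, then $x\to\infty$ and $\varepsilon\to0$. Since $Z_{\rm gr}\le Z_{\max}$ and $\mu>0$, we obtain (15).

Under (D), take $x=2\log n$, which is at most $2k$ for large $n$, and use (11). The right side of (16) gains only a term $O(q(\log n))=o(N)$. In (17), the additional error is bounded by a constant times

$$\sum_{i\le k}q\big(\log(2+4k/i)\big)=O\Big(\sum_{i\le k}\sqrt{k/i}\Big)=O(k),$$

because $q$ grows at most polynomially. The exceptional probabilities total at most $5n^{-2}$, and the Borel–Cantelli lemma completes the proof. ■

**Remark.** Neither convexity nor the condition $q(h+1)\sim q(h)$ can simply be omitted. In the Pareto example of the Introduction, $Z_{\max}/N^{5/4}$ has a nondegenerate Fréchet limit, so $Z_{\max}$ has no deterministic equivalent.

For convexity, take half-normal weights, $q(h)=\sqrt{2h}$, and $m=\lceil e^{N^3}\rceil$ disjoint solutions. The recursion gives $R\asymp N^{3/2}$. Yet, with probability tending to one, some solution has all its weights above $N$, so that $Z_{\max}\ge N^2$.

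## 3. APPLICATIONS

We evaluate $R$ for three kinds of problems. Assumption (B) is in force throughout.

### 3.1 The Quadratic Assignment Problem

In Lawler's form of the problem, the objects are quadruples $(a,b,u,v)\in\{1,\dots,n\}^4$ with $a\ne b$ and $u\ne v$. A permutation $\sigma$ selects all quadruples $(a,b,\sigma(a),\sigma(b))$. Thus $N=n(n-1)$ and $m=n!$, so $\log m=o(N)$.

We claim that, if $Q\asymp q$ for some $q$ satisfying (C), then *every algorithm is asymptotically optimal in probability if and only if*

$$x^3\Pr\{w_e>x\}\to0\qquad(x\to\infty).$$

This condition is equivalent to $q(h)=o(e^{h/3})$.

During the first $\lfloor n/4\rfloor$ steps, at least $(n/2)^4$ quadruples use only new rows and columns. By (13),

$$R\ge\lfloor n/4\rfloor\,q(\log(n^3/4)).$$

So $R=o(n^2)$ implies $q(h)=o(e^{h/3})$.

Conversely, a partial solution fixes some values of $\sigma$. At most $n^2$ extensions fix no new value; give each of them $\pi=1/(2n^2)$. Give the others $\pi=1/(2n^4)$. A chain has at most $n$ steps of the second kind, so (12) yields

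$$R\le\sum_{i\le n}q(\log(2n^4/i))+\sum_{i\le k}q(\log(2n^2/i)).$$

If $q(h)=o(e^{h/3})$, the first sum is $o(n^2)$. The second is $O(n^{2/3}k^{2/3})=o(n^2)$, since $k=O(n\log n)$. The Corollary proves the claim.

### 3.2 The Heaviest Copy of a Graph

Let $G_n$ be any graph with $s$ vertices, none isolated, with $N\to\infty$ edges and matching number $\nu$. The feasible solutions are the copies of $G_n$ in $K_n$. Let the edge weights have tail $e^{-x^\gamma}$ with $0<\gamma<1$, and assume $\log s=o((\log n)^{1-\gamma})$. Then

$$Z_{\max}\sim N\mu+\big(s+(2^{1/\gamma}-2)\nu\big)(\log n)^{1/\gamma}\qquad\text{(pr.)}. \tag{19}$$

To prove this, take $q(h)=h^{1/\gamma}$ and note that $\log m\sim s\log n$. Embed the $\nu$ edges of a maximum matching, with at least $\binom{n-s}2$ choices each. Then attach each of the other $s-2\nu$ vertices by one edge, with at least $n-s$ choices each. This takes $s-\nu\le k$ steps, and (13) gives

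$$R\ge(1-o(1))\big(2^{1/\gamma}\nu+s-2\nu\big)(\log n)^{1/\gamma}.$$

For the upper bound, give $\pi$ the value $1/(3n^2)$, $1/(3sn)$ or $1/(3s^2)$, according as the edge brings two, one or no new vertices. Let a chain have $b_2$ steps of the first kind and $b_1$ of the second. Then $b_2\le\nu$ and $2b_2+b_1\le s$. The steps of the third kind contribute at most

$$kq(\log(3s^2))=o\big(s(\log n)^{1/\gamma}\big).$$

Since $2^{1/\gamma}>2$, the bound (12) matches the lower bound. Finally $k=o(R)$, so Theorem 2 gives (19).

In this range, every algorithm is therefore asymptotically optimal exactly when $N/s\gg(\log n)^{1/\gamma}$. The condition $\log m=o(N)$ asks only for $N/s\gg\log n$.

### 3.3 Problems with Constant Branching

Suppose that every partial solution of size $i-1$ has exactly $d_i$ extensions. Then $r(A)$ depends only on $|A|$, and

$$R=\sum_{i=1}^kq\big(\log^+(d_i/i)\big).$$

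Whenever $d_i\ge i$, our algorithm simply takes the heaviest available object.

For the axial assignment problem in fixed dimension $D\ge2$, we have $N=k=n$ for large $n$, and $d_i=(n-i+1)^D$. Assume the tail conditions of Theorem 2. For fixed $\eta>0$, the terms with $\eta n\le i\le(1-\eta)n$ are uniformly asymptotic to $q((D-1)\log n)$. Every term is at most $C\sqrt{n/i}$ times this quantity. Hence $R\sim nq((D-1)\log n)$, and

$$Z_{\max}\sim Z_{\rm gr}\sim nF^{-1}(1-n^{1-D})\qquad\text{(pr.)}.$$

For $D=2$ this is of the same kind as the matching asymptotics in [6].
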